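# Minty's Parametrisation and *V*-Primal Lower Nice Functions in Superreflexive Banach Function Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a Hilbert space, one linear change of variables turns the graph of every maximal monotone operator into the graph of a Lipschitz map. We prove that a nonlinear change of variables does the same in every superreflexive Banach function space $X$. It is a homeomorphism of $X\times X^*$ onto $L^2\times L^2$, built from the generalised projection and independent of the operator. Among Banach function spaces, only the superreflexive ones admit such a chart that is uniformly continuous in both directions on bounded sets. For separable $X$ we deduce an analogue of Mignot's theorem: almost everywhere, the graph has a linear maximal monotone tangent in a weighted $L^2$ space attached to the point. When the norms of $X$ and $X^*$ are $p$-convex with constant one for some $p>1$, we obtain a local Lipschitz parametrisation for $V$-primal lower nice functions and, in the separable case, second-order expansions almost everywhere. Lipschitz estimates and derivatives refer to the chart, not to the norm of $X\times X^*$.

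**Keywords:** generalised projection; $V$-primal lower nice function; maximal monotone operator; Minty parametrisation; Banach function space

---

## 1. Introduction and Preliminaries

Throughout, $X$ is a real Banach space with closed unit ball $\mathbb B$. When $X$ is reflexive and smooth, $J$ is its normalised duality mapping and
$$V(x^*,x)=\|x^*\|^2-2\langle x^*,x\rangle+\|x\|^2 .$$
The generalised projection $\pi_S(x^*)$ of Alber [1] minimises $V(x^*,\cdot)$ over $S$. Following [2], we write $x^*\in\partial^\pi f(x)$ if $f(x)$ is finite and, for some $\kappa>0$,
$$f(x')\ge f(x)+\langle x^*,x'-x\rangle-\kappa V(Jx,x')\quad\text{for all }x'\text{ near }x .$$
Applied to indicator functions, this defines the normal cone $N^\pi$. The set $\partial_G^\pi f(x)$ of all $x^*$ with $(x^*,-1)\in N^\pi(\operatorname{epi}f;(x,f(x)))$ contains $\partial^\pi f(x)$. Bounkhel and Bachar [3] carried the primal lower nice functions of [4,5] to this setting.

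**Definition 1** ([3]). *A lower semicontinuous (l.s.c.) function $f:X\to\mathbb R\cup\{+\infty\}$ is $V$-primal lower nice at $\bar x\in\operatorname{dom}f$ if there are $\delta_0,c_0,t_0>0$ such that*
$$f(x')\ge f(x)+\langle x^*,x'-x\rangle-\tfrac t2V(Jx,x')$$
*whenever $t\ge t_0$, $x,x'\in\bar x+\delta_0\mathbb B$, $x^*\in\partial^\pi_Gf(x)$ and $\|x^*\|\le c_0t$.*

The results of [3] are of first order. In Hilbert spaces there is also a second-order theory, which rests on Minty's coordinates [6], $w=x+x^*$ and $u=x-x^*$. Write $\Delta$ for the difference of a quantity at two points $z'=(x',x'^*)$ and $z=(x,x^*)$. Then $4\langle\Delta x^*,\Delta x\rangle=\|\Delta w\|^2-\|\Delta u\|^2$. Maximal monotone graphs are therefore Lipschitz manifolds, and they have tangent spaces almost everywhere (Mignot [7], Rockafellar [8]). See [5,9,10] for the consequences for convex, primal lower nice and prox-regular functions.

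In a uniformly convex and uniformly smooth space, the coordinate $x^*+Jx$ still parametrises maximal monotone graphs homeomorphically [11]. With moduli of power type, the usual estimates are of Hölder type; see [12,13] for the prox-regular theory. A 2-uniformly convex norm makes $x$, but in general not $x^*$, Lipschitz in this coordinate. In finite dimensions, Lipschitz estimates are known for nondegenerate $C^2$ Bregman kernels [14]. A bi-Lipschitz parametrisation by a Hilbert space cannot be expected in norm: the graph of the zero operator is $X$ itself, so $X$ would be isomorphic to a Hilbert space [15]. We therefore allow nonlinear coordinates.

**Definition 2.** *A Minty chart for $X$ is a positively homogeneous bijection $N=(w,u):X\times X^*\to H\times H$, where $H$ is a Hilbert space, such that $N$ and $N^{-1}$ are uniformly continuous on bounded sets and, for some $c,C>0$ and all $z,z'$,*
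$$c\|\Delta w\|^2-C\|\Delta u\|^2\ \le\ \langle\Delta x^*,\Delta x\rangle\ \le\ C\|\Delta w\|^2-c\|\Delta u\|^2. \tag{1}$$

A *Banach function space* is a Banach space of measurable functions on a $\sigma$-finite measure space $(\Omega,\mu)$ which is an order ideal, has a monotone norm and has full support. We write $L^2=L^2(\mu)$.

Our main result, Theorem 1, says that such a space has a Minty chart if and only if it is superreflexive. Theorems 2 and 3 are the resulting analogues of the theorems of Minty and Mignot. Theorem 4 treats $V$-primal lower nice functions. To our knowledge, the existence of a chart is new even for $L^m$, $1<m<\infty$, $m\ne2$.

On the graph of $J$, the chart reduces, up to a constant factor, to $x\mapsto\operatorname{sgn}(x)\sqrt{x\,Jx}$. This is the generalised Mazur map of Odell and Schlumprecht [16] and Chaatit [17]. The function $\sigma$ below is closely related to Kalton's centralisers [18]. Measuring $x$ and $x^*$ with reciprocal weights that depend on both is familiar from the Bellman function of Nazarov and Treil [19]. What is new is an extension of that map to all of $X\times X^*$ which satisfies (1).

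We use the following facts from [20] (Sections 1.d and 1.f). A Banach function space is superreflexive if and only if it is $p$-convex and $q$-concave for some $1<p\le2$, where $q=p/(p-1)$. Its dual is then a function space under the integral pairing. Moreover, it has an equivalent lattice norm for which
$$\big\|(|a|^p+|b|^p)^{1/p}\big\|\le(\|a\|^p+\|b\|^p)^{1/p}\quad\text{both in }X\text{ and in }X^*. \tag{H}$$
The usual norm of $L^m$ satisfies (H) with $p=\min\{m,m/(m-1)\}$. A norm satisfying (H) is $q$-uniformly convex and $p$-uniformly smooth. Hence (see Proposition 4 in [3]), on each bounded subset of $X$, and likewise of $X^*$, there are $K_i>0$ with
$$\langle\Delta Jx,\Delta x\rangle\ge K_1\|\Delta x\|^q,\qquad\|\Delta Jx\|\le K_2\|\Delta x\|^{p-1},\qquad V(Jx,x')\ge K_3\|\Delta x\|^q. \tag{2}$$

## 2. Spaces with a Minty Chart

From now on, unless stated otherwise, $X$ is a superreflexive Banach function space satisfying (H).

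Let $y\in X$ with $y\ge0$. The function $|Jy|1_{\{y>0\}}$ has norm at most $\|y\|$, and its pairing with $y$ is at least $\|y\|^2$. By smoothness it equals $Jy$. The same argument in $X^*$ gives $y=y1_{\{Jy>0\}}$. Thus $Jy\ge0$ has the same support as $y$, and we can write
$$y=re^{\sigma},\qquad Jy=re^{-\sigma},\qquad r=\sqrt{y\,Jy},$$
with $\sigma=0$ where $r=0$. Note that $\|r\|_2=\|y\|$. For two such functions $y,y'$, we put $s=\sigma'-\sigma$.

**Lemma 1.** *The map $y\mapsto r$ is a bijection between the positive cones of $X$ and $L^2$. Moreover,*
$$2\int rr'(\cosh ps-1)\le\|\Delta r\|_2^2, \tag{3}$$
$$(1-p^{-2})\|\Delta r\|_2^2\le\langle\Delta Jy,\Delta y\rangle\le\|\Delta r\|_2^2. \tag{4}$$

**Proof.** For (3) we may assume $y,y'\ne0$. By (H), for $t\ge0$,
$$\int_{\{y>0\}} r^2\big(1+t(y'/y)^p\big)^{1/p}=\langle Jy,(y^p+ty'^p)^{1/p}\rangle\le\|y\|(\|y\|^p+t\|y'\|^p)^{1/p},$$
with equality at $t=0$. Fatou's lemma, applied to the difference quotients at $t=0$, gives
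$$\int_{\{y>0\}}r^2(y'/y)^p\le\|y\|^{2-p}\|y'\|^p .$$
Exchange $y$ and $y'$, do the same in $X^*$ with $Jy$ and $Jy'$, and add the four inequalities. By Young's inequality, the right-hand sides add up to at most $2\|r\|_2^2+2\|r'\|_2^2$. Where $rr'>0$, put $\ell=\log(r'/r)$. There the four integrands are $rr'e^{\pm(p-1)\ell\pm ps}$, and their sum is
$$4rr'\cosh((p-1)\ell)\cosh ps\ge4rr'\cosh ps .$$
This proves (3). Inequality (4) follows, because
$$\Delta y\,\Delta Jy=(\Delta r)^2-2rr'(\cosh s-1)\quad\text{and}\quad\cosh ps-1\ge p^2(\cosh s-1).$$

By (4) and (2), the map $y\mapsto r$ is injective. Lozanovskii's theorem [21] says that, for a reflexive function space, every nonnegative $r^2\in L^1$ is a product $yy^*$ with $0\le y\in X$, $0\le y^*\in X^*$ and $\|y\|\|y^*\|=\|r\|_2^2$. Rescaling so that $\|y\|=\|y^*\|$ gives $y^*=Jy$. Hence the map is onto. $\square$

To each $z=(x,x^*)\in X\times X^*$ we attach the generalised projection
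$$y=\pi_{\{y'\in X\,:\,y'\ge|x|\}}(|x^*|).$$
By its optimality condition, $y$ is the unique element of $X$ such that
$$y\ge|x|,\qquad Jy\ge|x^*|,\qquad(y-|x|)(Jy-|x^*|)=0. \tag{5}$$
With $r$ and $\sigma$ associated with this $y$, we define
$$P=(A,B)=(xe^{-\sigma},\,x^*e^{\sigma}),\qquad d(z,z')=\|P'-P\|_2 .$$
Condition (5) says exactly that $\max\{|A|,|B|\}=r$. We write $P=r(\alpha,\beta)$ with $\max\{|\alpha|,|\beta|\}=1$, taking $\alpha=\beta=1$ where $r=0$. Then $x=\alpha y$ and $x^*=\beta Jy$.

For example, if $X=L^m$ and $\|y\|=1$, then $y=\max\{|x|,|x^*|^{1/(m-1)}\}$ and $P=(y^{m/2-1}x,\,y^{1-m/2}x^*)$.

**Lemma 2.** *The map $z\mapsto P$ is a positively homogeneous bijection of $X\times X^*$ onto $L^2\times L^2$. This map and its inverse are Hölder continuous on bounded sets.*

**Proof.** Given $(A,B)$, let $r=\max\{|A|,|B|\}$ and take $y$ and $\sigma$ from Lemma 1. The pair $z=(Ae^\sigma,Be^{-\sigma})$ satisfies (5) with this $y$, so it is the unique preimage. Homogeneity is clear. By (5), $yJy\le|x|Jy+y|x^*|$, and so
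$$\max\{\|x\|,\|x^*\|\}\le\|y\|\le\|x\|+\|x^*\|.$$
Thus bounded sets correspond. In the rest of the proof, the points lie in a fixed bounded set.

We start with the inverse. Since $|\Delta r|\le|\Delta P|$, (4) and (2) bound $\|\Delta y\|$ and $\|\Delta Jy\|$ by a constant times a power of $d=d(z,z')$. Let $\gamma=|\Delta\alpha|/2\in[0,1]$. From $r\Delta\alpha=\Delta A-\alpha'\Delta r$ we get $\gamma r\le|\Delta P|$. Hence
$$K_3\|\gamma y\|^q\le V(Jy,(1-\gamma)y)\le2\int\gamma r^2\le2\|y\|\,d .$$
As $|\Delta x|\le2\gamma y+|\Delta y|$, this gives a Hölder bound for $\|\Delta x\|$. The same argument in $X^*$ bounds $\|\Delta x^*\|$.

In the other direction, (5) gives $\langle\Delta(Jy-|x^*|),\Delta(y-|x|)\rangle\le0$. So $\langle\Delta Jy,\Delta y\rangle$ is at most a constant times $\|\Delta x\|+\|\Delta x^*\|$. By (4) and (2), the functions $r$, $y$ and $Jy$ depend Hölder continuously on $z$. Finally,
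$$(\Delta A)^2\le4r^2|\Delta\alpha|+2(\Delta r)^2\quad\text{and}\quad r^2|\Delta\alpha|\le Jy\,(|\Delta x|+|\Delta y|),$$
and likewise for $B$. $\square$

We now fix $\varepsilon=(1-p^{-2})/4$ and change coordinates in the plane of $P$. Put
$$\chi(\tau)=\operatorname{sgn}(\tau)\big(\sqrt{\varepsilon+|\tau|}-\sqrt\varepsilon\big),\qquad w=r\chi(\alpha+\beta),\qquad u=r\chi(\alpha-\beta). \tag{6}$$

The planar map $P\mapsto(w,u)$ is a bi-Lipschitz bijection of $\mathbb R^2$. To see this, note that the lines $A=\pm B$ cut the plane into four closed *sectors*, which are sent to the four quadrants. By symmetry it suffices to consider $w,u\ge0$. There the inverse is
$$A+B=\frac{w^2}r+2\sqrt\varepsilon\,w,\qquad A-B=\frac{u^2}r+2\sqrt\varepsilon\,u,$$
where $r$ is the positive root of $2r^2-2\sqrt\varepsilon(w+u)r=w^2+u^2$. Both maps are continuous and homogeneous. They are $C^1$ on each closed sector or quadrant minus the origin, so they are Lipschitz.

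The next inequality is the reason for the choice (6).

**Lemma 3.** *There are $c_1,C_1>0$, depending only on $p$, with the following property. For $P,P'\in\mathbb R^2$ and $s\in\mathbb R$, let*
$$\Theta=(A'e^s-A)(B'e^{-s}-B),\qquad E=(r'e^s-r)(r'e^{-s}-r).$$
*Then*
$$\Theta+(1+\varepsilon)E\le C_1(\Delta w)^2+4\varepsilon(\Delta r)^2-c_1|\Delta P|^2. \tag{7}$$

**Proof.** Exchanging $P,P'$ and replacing $s$ by $-s$ if necessary, assume $r\le r'$. Let $\tau=\alpha+\beta$ and $\Gamma=\Delta\alpha\,\Delta\beta$. Since $1+\alpha\beta=|\tau|$, we have
$$v:=r\sqrt{1+\varepsilon+\alpha\beta}=|w|+\sqrt\varepsilon\,r .$$
Put
$$m_0=\sqrt{(1+\varepsilon+\alpha\beta)(1+\varepsilon+\alpha'\beta')},\qquad m_1=\sqrt{(1+\varepsilon+\alpha'\beta)(1+\varepsilon+\alpha\beta')}.$$
Both numbers lie in $[\varepsilon,3]$, and $m_0^2-m_1^2=(1+\varepsilon)\Gamma$. By the arithmetic–geometric mean inequality,
$$\begin{aligned}\Theta+(1+\varepsilon)E&=v^2+v'^2-rr'\big[(1+\varepsilon+\alpha'\beta)e^s+(1+\varepsilon+\alpha\beta')e^{-s}\big]\\&\le(\Delta v)^2+2rr'(m_0-m_1)\\&\le2(\Delta w)^2+2\varepsilon(\Delta r)^2+\tfrac2\varepsilon rr'\Gamma^+-\tfrac13rr'\Gamma^- .\end{aligned} \tag{8}$$
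Below we use that, on $[-2,2]$, the slope of $\chi$ is at least $1/4$ and $|\chi|\le2$.

We first estimate $\Gamma^+$. If $\tau,\tau'\ge0$, then both $(\alpha,\beta)$ and $(\alpha',\beta')$ lie on the broken line $\max\{\alpha,\beta\}=1$, and so $\Gamma\le0$. The same holds if $\tau,\tau'\le0$. Hence $\Gamma>0$ forces $\tau\tau'<0$, and then $|\Delta w|=|w|+|w'|$. In that case
$$r|\Delta\tau|\le4|\Delta w|,\qquad r'|\Delta\tau|\le4|\Delta w|+4|\Delta r|,\qquad\Gamma\le(\Delta\tau)^2/4 .$$
Consequently, with $C_2$ depending only on $\varepsilon$,
$$\tfrac2\varepsilon rr'\Gamma^+\le\tfrac8\varepsilon|\Delta w|(|\Delta w|+|\Delta r|)\le C_2(\Delta w)^2+\varepsilon(\Delta r)^2. \tag{9}$$

Next we estimate $\Delta P$. In all cases,
$$r|\Delta\tau|\le4r|\chi(\tau')-\chi(\tau)|\le4|\Delta w|+8|\Delta r| .$$
Also $(\Delta\alpha)^2+(\Delta\beta)^2=(\Delta\tau)^2-2\Gamma$ and $\Delta P=r(\Delta\alpha,\Delta\beta)+\Delta r\,(\alpha',\beta')$. So $|\Delta P|^2$ is at most an absolute constant times $(\Delta w)^2+(\Delta r)^2+rr'\Gamma^-$. For small $c_1>0$ we obtain
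$$c_1|\Delta P|^2\le(\Delta w)^2+\varepsilon(\Delta r)^2+\tfrac13rr'\Gamma^- .$$
Adding this to (8) and using (9) proves (7). $\square$

**Theorem 1.** *A Banach function space has a Minty chart if and only if it is superreflexive. Under (H), the map $N=(w,u)$ defined by (6) is a Minty chart onto $L^2\times L^2$, and the constants in (1) depend only on $p$. The maps $N$ and $N^{-1}$ are Hölder continuous on bounded sets, and $\|\Delta N\|_2$ is equivalent to $d(z,z')$.*

**Proof.** Definition 2 is not affected by an equivalent renorming. So, in the superreflexive case, we may assume (H). By Lemma 2 and the bi-Lipschitz property of the planar map, only (1) remains to be proved.

Pointwise on $\Omega$ we have $\Theta=\Delta x\,\Delta x^*$ and $E=\Delta y\,\Delta Jy$. By (4), $\int E\ge4\varepsilon\|\Delta r\|_2^2$. Integrating (7) therefore gives
$$\langle\Delta x^*,\Delta x\rangle\le C_1\|\Delta w\|_2^2-c_1d(z,z')^2,$$
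which implies the upper bound in (1). Replacing $x^*$ by $-x^*$ leaves $y$ unchanged and exchanges $w$ and $u$. This gives the lower bound.

Conversely, a Minty chart embeds the unit balls of $X$ and $X^*$ uniformly into a Hilbert space. By Enflo's theorem [22] (see also [15,16]), this is impossible for a space that contains the spaces $\ell_\infty^n$ uniformly. A Banach lattice that does not contain them uniformly is $q$-concave for some $q<\infty$ [20]. Thus both $X$ and $X^*$ have finite concavity. By duality, $X$ is also $p$-convex for some $p>1$, and hence it is superreflexive. $\square$

**Remark 1.** We have $u=0$ exactly when $A=B$, that is, when $x^*=Jx$. By (1), the squared distance between $(x,Jx)$ and $(x',Jx')$ is comparable to $V(Jx,x')+V(Jx',x)$. In this sense $d^2$ extends the symmetrised functional $V$ to $X\times X^*$.

**Remark 2.** Minty charts pass to isomorphic spaces. They therefore exist for every superreflexive space with an unconditional basis, and for the Sobolev spaces $W^{k,m}(\mathbb R^n)$, $1<m<\infty$. Superreflexivity alone is not enough: Cheng and Wang [23] constructed a superreflexive space whose unit sphere does not embed uniformly into a Hilbert space. Our construction does not cover the Schatten classes.

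## 3. On Maximal Monotone Graphs

We identify operators $T:X\rightrightarrows X^*$ with their graphs. Two classical facts about reflexive spaces are needed [11,24]. First, the sum of two maximal monotone operators is maximal monotone if one of them has full domain. Second, a maximal monotone operator is onto if its inverse maps bounded sets to bounded sets.

**Theorem 2.** *Let $X$ be any reflexive Banach space with a Minty chart $N=(w,u)$, for instance a superreflexive Banach function space. Let $T$ be monotone.*

1. *The set $N(T)$ is the graph of a $\sqrt{C/c}$-Lipschitz map $w\mapsto u$ defined on $w(T)$.*
2. *The operator $T$ is maximal monotone if and only if $w(T)=H$.*

*Conversely, $N^{-1}$ sends the graph of every $\sqrt{c/C}$-Lipschitz map $H\to H$ to a maximal monotone operator.*

**Proof.** Assertion 1 follows from the upper bound in (1). If $w(T)=H$, then $T$ is maximal, since $w$ is injective on every monotone extension of $T$. Together with the lower bound in (1), this also proves the last statement.

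Now let $T$ be maximal and let $\zeta\in H$. The operator
$$M=\{(x,-x^*):w(x,x^*)=\zeta\}$$
is monotone by the upper bound in (1). It is also maximal. Indeed, if $w(z)\ne\zeta$ and $z'=N^{-1}(\zeta,u(z))$, then $\langle\Delta x^*,\Delta x\rangle>0$ by the lower bound.

Homogeneity and continuity at $0$ make $\|N(z)\|$ equivalent to $\|x\|+\|x^*\|$. Taking $z'=0$ in (1), we find $a,a'>0$ such that
$$\langle b,x\rangle\ge a(\|x\|^2+\|b\|^2)-a'\quad\text{for all }(x,b)\in M .$$
So $M$ maps bounded sets to bounded sets. Hence $M^{-1}$ is onto, and $T+M$ is maximal monotone.

Fix $(x_0,x_0^*)\in T$. For $x^*\in Tx$ and $b\in Mx$,
$$\langle x^*+b,x-x_0\rangle\ge\langle x_0^*,x-x_0\rangle+a(\|x\|^2+\|b\|^2)-a'-\|b\|\|x_0\| .$$
Thus $(T+M)^{-1}$ maps bounded sets to bounded sets, and so $0\in Tx+Mx$ for some $x$. This means that $\zeta\in w(T)$. $\square$

We return to the setting (H) and study tangents. Let $\eta(\sigma)\in L^2(\mathbb R)$ be the function $t\mapsto(2/\pi)^{1/4}e^{-(t-\sigma)^2}$. Then $\langle\eta(\sigma),\eta(\sigma')\rangle=e^{-s^2/2}$, and $\eta(\sigma)$ and its derivative $\dot\eta(\sigma)$ are orthonormal. To record the weight together with $P$, we put
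$$\Xi(z)=(A,B,r\eta(\sigma))\in L^2\big(\mu;\mathbb R^2\times L^2(\mathbb R)\big).$$
Pointwise,
$$|\Delta\Xi|^2=|\Delta P|^2+(\Delta r)^2+2rr'(1-e^{-s^2/2}). \tag{10}$$
By (3), we have $d(z,z')\le\|\Delta\Xi\|_2\le\sqrt3\,d(z,z')$.

**Definition 3.** *Suppose that the function $y$ attached to $z$ is positive almost everywhere. Put*
$$H_z=L^2\big((Jy/y)\,\mu\big),\qquad H_z^*=L^2\big((y/Jy)\,\mu\big).$$
*These spaces are dual to each other under the integral pairing. Given $t_n\downarrow0$, a sequence $z_n$ has velocity $(h,h^*)$ at $z$ if $(\Xi(z_n)-\Xi(z))/t_n$ converges in norm and $(z_n-z)/t_n\to(h,h^*)$ locally in measure.*

**Lemma 4.** *Let $z$ be as in Definition 3, and let $(\Xi(z_n)-\Xi(z))/t_n$ converge in norm.*

1. *The limit has the form $(a,b,\rho\eta(\sigma)+g\dot\eta(\sigma))$, where $(r_n-r)/t_n\to\rho$ in $L^2$ and $\|g\|_2\le\|\rho\|_2/p$. The sequence $z_n$ has velocity*
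$$(h,h^*)=\big(e^\sigma(a+\alpha g),\,e^{-\sigma}(b-\beta g)\big)\in H_z\times H_z^* .$$
2. *If $d(z_n',z)=O(t_n)$ and $(x_n'-x)/t_n\to h'\in H_z$ locally in measure, then*
$$t_n^{-2}\langle x_n^*-x^*,\,x_n'-x\rangle\to\langle h^*,h'\rangle .$$

**Proof.** It suffices to argue along a subsequence of any given subsequence. We may thus assume that the quotients in the hypotheses converge almost everywhere, and that those of $\Xi$ are dominated by a function in $L^2$.

*Assertion 1.* The map $(r,\sigma)\mapsto r\eta(\sigma)$ is a smooth embedding of $(0,\infty)\times\mathbb R$. So $(r_n-r)/t_n\to\rho$ and $r(\sigma_n-\sigma)/t_n\to g$ almost everywhere, with $\rho$ and $g$ determined by the limit as stated. The first convergence is dominated. Fatou's lemma in (3) gives $p\|g\|_2\le\|\rho\|_2$. The velocity is obtained by differentiating $x=Ae^\sigma$ and $x^*=Be^{-\sigma}$.

*Assertion 2.* We first prove a scalar estimate. For $(P_i,\sigma_i)\in\mathbb R^2\times\mathbb R$, $i=0,1,2$, put $s_i=\sigma_i-\sigma_0$, $\nu=|\Xi_1-\Xi_0|$, and
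$$\Pi=|B_1e^{-s_1}-B_0|\,|A_2e^{s_2}-A_0|,\qquad D=\sum_{i<j}\Big[|P_i-P_j|^2+r_ir_j\big(\cosh p(\sigma_i-\sigma_j)-1\big)\Big].$$

**Claim.** *For each $\theta>0$ there is $C_\theta$ such that $\Pi\le C_\theta\nu^2+\theta D$.*

If $D=0$, then $\Pi=0$. By homogeneity we may assume $D=1$, so that $\nu^2\le2$. It is enough to show that $\Pi$ is bounded and tends to $0$ uniformly as $\nu\to0$.

Suppose that $r_0\ge2$. Then $r_0/2\le r_i\le3r_0/2$ and $r_0|s_i|\le2$. The second factor of $\Pi$ is bounded, and the first is $O(\nu)$ by (10).

Suppose that $r_0<2$. Then $r_i\le3$ and $r_ir_je^{p|\sigma_i-\sigma_j|}\le20$. Therefore
$$r_ir_je^{|\sigma_i-\sigma_j|}\le20(r_ir_j)^{1/q}. \tag{11}$$
Expanding the product gives $\Pi=O((r_0+r_1)^{1/q})$. This is bounded, and it is small if $\nu$ is small and $r_0\le\sqrt\nu$. If instead $r_0>\sqrt\nu$ and $\nu\le1/4$, then $r_0/2\le r_1\le3r_0/2$, and (10) gives $s_1=O(\sqrt\nu)$. The first factor of $\Pi$ is then $O(\sqrt\nu\,r_0)$, while $r_0$ times the second factor is bounded by (11). The claim follows.

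Apply the claim pointwise to $z,z_n,z_n'$, and let $F_n=t_n^{-2}(x_n^*-x^*)(x_n'-x)$. We get $|F_n|\le C_\theta G+\theta R_n$, where $G\in L^1$ is fixed and the functions $R_n\ge0$ are bounded in $L^1$ by (3). Since $F_n\to h^*h'$ almost everywhere, dominated convergence gives
$$\int(|F_n-h^*h'|-\theta R_n)^+\to0 .$$
As $\theta$ is arbitrary, $F_n\to h^*h'$ in $L^1$. $\square$

A Lipschitz map from a separable Hilbert space into a Hilbert space is Gâteaux differentiable outside a Gauss null set [15]. For points $\zeta\in L^2$, "almost every" will mean "outside a Gauss null set". The complement of such a set is dense.

**Theorem 3.** *Let $X$ be separable and satisfy (H). Let $T$ be maximal monotone, and let $z(\zeta)$ be the point of $T$ with $w=\zeta$. For almost every $\zeta\in L^2$, the following assertions hold at $z=z(\zeta)$.*

1. *The function $y$ is positive almost everywhere.*
2. *For each $k\in L^2$, the curve $t\mapsto z(\zeta+tk)$ has a velocity at $z$ as $t\downarrow0$, and this velocity is linear in $k$.*
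3. *These velocities form a linear maximal monotone operator $L\subset H_z\times H_z^*$.*
4. *Every velocity at $z$ of a sequence in $T$ belongs to $L$.*

**Proof.** The space $L^2$ is separable by Lemma 2. By Theorem 2, the map $\zeta\mapsto(\Xi,r)$ is Lipschitz. Let $\zeta$ be a point of Gâteaux differentiability. Write $a(k)$, $b(k)$, $\rho(k)$ for the derivatives of $A$, $B$, $r$ in the direction $k$.

*Assertions 1 and 2.* Differentiate $2r=|A+B|+|A-B|$ in the directions $k$ and $-k$, and add. This gives
$$a(k)+b(k)=0\ \text{ on }\{A=-B\},\qquad a(k)=b(k)\ \text{ on }\{A=B\}. \tag{12}$$
Since $|w|\le|A+B|/(2\sqrt\varepsilon)$ pointwise, every $k\in L^2$ must vanish on $\{A=-B\}$. So this set is null, which proves assertion 1. Lemma 4 now gives assertion 2, with $g=g(k)$ linear in $k$.

*Assertion 3.* The set $L$ is linear, and it is monotone by assertion 2 of Lemma 4. To prove maximality, we construct a complement of $L$ on which the pairing is strictly negative.

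At each point of $\Omega$, choose measurably a sector containing $P$. The differentials of the planar functions $r$ and $w$ on these sectors define bounded linear operators $R,W:L^2\times L^2\to L^2$. By (12), even on the edge $A=B$ we have
$$R(a(k),b(k))=\rho(k),\qquad W(a(k),b(k))=k .$$
Since $\|g(k)\|_2\le\|\rho(k)\|_2/p$, there is a linear operator $K$ on $L^2$ with $\|K\|\le1/p$ and $g(k)=K\rho(k)$. Put
$$Yg=(\alpha g,-\beta g),\qquad\Lambda=I+YKR .$$
Identify $H_z\times H_z^*$ with $L^2\times L^2$ through $(h,h^*)\mapsto(e^{-\sigma}h,e^\sigma h^*)$, which preserves the pairing. Then $L=\{\Lambda(a(k),b(k)):k\in L^2\}$.

The operator $RY$ is multiplication by $1$ in the sectors where $r=|A|$, and by $-1$ in the other two. Hence $I+RYK$ is invertible, and therefore so is $\Lambda$. It follows that
$$L^2\times L^2=L\oplus\Lambda(\ker W). \tag{13}$$

Apply (7) with $P'=P+t(a,b)$ and $s=tg/r$, divide by $t^2$, and let $t\to0$. With $\rho=R(a,b)$, we get
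$$(a+\alpha g)(b-\beta g)+(1+\varepsilon)(\rho^2-g^2)\le C_1W(a,b)^2+4\varepsilon\rho^2-c_1(a^2+b^2).$$
This holds for all real $a,b,g$ in the interior of each sector, and by continuity on its edges away from the origin.

Now take $(a,b)\in\ker W$ and $g=K\rho$, and integrate. Since $\|\rho\|_2^2-\|g\|_2^2\ge4\varepsilon\|\rho\|_2^2$, the pairing of the two components of $\Lambda(a,b)$ is at most $-c_1\|(a,b)\|_2^2$. By (13), every vector outside $L$ differs from an element of $L$ by a vector with negative pairing. So $L$ is maximal monotone.

*Assertion 4.* Let $z_n\in T$ have a velocity at $z$. The planar function $w$ is Lipschitz and has directional derivatives. By dominated convergence, $(w(z_n)-\zeta)/t_n$ converges in $L^2$ to some $k$. Then $\Xi(z_n)-\Xi(z(\zeta+t_nk))=o(t_n)$, so the two sequences have the same velocity. $\square$

## 4. *V*-Primal Lower Nice Functions

We begin with convex functions. By a *generalised quadratic form* we mean an l.s.c. convex function $Q$, possibly taking the value $+\infty$, such that $Q(0)=0$ and the graph of $\partial Q$ is a linear subspace.

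We use three standard facts [25]. The subdifferential of a proper l.s.c. convex function is maximal monotone. Such a function is the supremum of its supporting affine functions. Every cyclically monotone operator is contained in the subdifferential of such a function.

**Proposition 1.** *Let $X$ be separable and satisfy (H), and let $\psi$ be proper, l.s.c. and convex. Let $\zeta$, $z=(x,x^*)$ and $L$ be as in Theorem 3 for $T=\partial\psi$, and put*
$$\mathcal R(x')=\psi(x')-\psi(x)-\langle x^*,x'-x\rangle .$$
*Then $L=\partial Q$ for a generalised quadratic form $Q$ on $H_z$, and the following hold.*

1. *If the curve $(x_t,x_t^*)=z(\zeta+tk)$ has velocity $(h,h^*)$, then $\mathcal R(x_t)=t^2Q(h)+o(t^2)$.*
2. *If $t_n\downarrow0$, $d(z_n',z)=O(t_n)$ and $(x_n'-x)/t_n\to h'\in H_z$ locally in measure, then $\liminf_n t_n^{-2}\mathcal R(x_n')\ge Q(h')$.*

**Proof.** By Lemma 4, the cyclic monotonicity of $\partial\psi$ passes to $L$. Since $L$ is maximal, $L=\partial Q$ with $Q(0)=0$. Restricting $Q$ to lines shows that $Q(h)=\frac12\langle h^*,h\rangle$ for $(h,h^*)\in L$.

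Fix an integer $m\ge1$ and let $(x_i,x_i^*)=z(\zeta+itk/m)$ for $0\le i\le m$. By convexity,
$$\sum_{i=0}^{m-1}\langle x_i^*-x^*,x_{i+1}-x_i\rangle\le\mathcal R(x_t)\le\sum_{i=0}^{m-1}\langle x_{i+1}^*-x^*,x_{i+1}-x_i\rangle .$$
After division by $t^2$, the two sums tend to $\frac{m-1}{2m}\langle h^*,h\rangle$ and $\frac{m+1}{2m}\langle h^*,h\rangle$, by Lemma 4. Letting $m\to\infty$ proves assertion 1.

For assertion 2, convexity gives
$$\mathcal R(x_n')\ge\mathcal R(x_{t_n})+\langle x_{t_n}^*-x^*,\,x_n'-x_{t_n}\rangle .$$
By Lemma 4, the lower limit is at least $Q(h)+\langle h^*,h'-h\rangle$. Take the supremum over $(h,h^*)\in L$. $\square$

For $V$-primal lower nice functions, we apply the chart to the pairs $(x,Jx+\lambda x^*)$, which also appear in the definition of generalised $V$-prox-regularity [3,13]. No trustworthiness assumption on the space is needed.

**Theorem 4.** *Let $X$ be a superreflexive Banach function space satisfying (H), and let $f$ be $V$-primal lower nice at $\bar x$. There are an open neighbourhood $U$ of $(\bar x,J\bar x)$ and $\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$, the set*
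$$G_\lambda=\{(x,Jx+\lambda x^*):x^*\in\partial_G^\pi f(x)\}\cap U$$
*has the following properties.*

1. *The map $w$ is a bi-Lipschitz bijection of $(G_\lambda,d)$ onto a non-empty open subset of $L^2$, with constants depending only on $p$. On $G_\lambda$ we also have $V(Jx,x')\le4C\|\Delta w\|_2^2$.*
2. *If $X$ is separable, then for almost every $\zeta\in w(G_\lambda)$ the conclusions of Theorem 3 hold with $G_\lambda$ in place of $T$. At the corresponding point $z=(x,Jx+\lambda x^*)$, the conclusions of Proposition 1 hold for*
$$\mathcal R(x')=\lambda\big[f(x')-f(x)-\langle x^*,x'-x\rangle\big]+\tfrac12V(Jx,x').$$

**Proof.** Take $\delta_0,c_0,t_0$ from Definition 1, with $\delta_0$ so small that $f$ is bounded below on $\mathbb B_0=\bar x+\delta_0\mathbb B$. Put
$$\omega=f(\bar x)-\inf_{\mathbb B_0}f,\qquad\varphi=\lambda f+\tfrac12\|\cdot\|^2 .$$
Let $\psi$ be the closed convex hull of the function equal to $\varphi$ on $\mathbb B_0$ and to $+\infty$ elsewhere.

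Choose $\delta_1\in(0,\delta_0)$ such that $\|Jx-J\bar x\|\le c_0/4$ on $\bar x+\delta_1\mathbb B$. By (2), there are $0<\delta<\min\{\delta_1,c_0/4\}$ and $0<\lambda_0\le1/(2t_0)$ such that, for $x\in\mathbb B_0$,
$$\tfrac12V(J\bar x,x)\le\lambda_0\omega+\delta\delta_0\ \Longrightarrow\ \|x-\bar x\|\le\delta_1 .$$
Let $U=\{(x,\xi):\|x-\bar x\|<\delta,\ \|\xi-J\bar x\|<\delta\}$. We prove that $G_\lambda=\partial\psi\cap U$.

Suppose that $\|x-\bar x\|\le\delta_1$, $\|\xi-J\bar x\|<\delta$ and $(\xi-Jx)/\lambda\in\partial^\pi_Gf(x)$. Then $\|\xi-Jx\|\le c_0/2$, so Definition 1 applies with $t=1/(2\lambda)$. It gives
$$\varphi(x')\ge\varphi(x)+\langle\xi,x'-x\rangle+\tfrac14V(Jx,x')\quad\text{for all }x'\in\mathbb B_0. \tag{14}$$
The right-hand side is convex and continuous in $x'$. Hence $\psi(x)=\varphi(x)$, and (14) also holds with $\psi$ in place of $\varphi$. In particular, $G_\lambda\subset\partial\psi$.

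Conversely, let $(x,\xi)\in\partial\psi\cap U$. Stegall's variational principle [25] says that a proper l.s.c. function, bounded below on a closed ball of a reflexive space, attains its minimum there after an arbitrarily small linear perturbation. So there are $\xi_n\to\xi$, with $\|\xi_n-J\bar x\|<\delta$, such that $\varphi-\xi_n$ attains its minimum over $\mathbb B_0$ at some $x_n$. Comparison with $\bar x$ gives
$$\tfrac12V(J\bar x,x_n)\le\lambda\omega+\delta_0\|\xi_n-J\bar x\|. \tag{15}$$
Thus $\|x_n-\bar x\|\le\delta_1$. The minimum is therefore interior, so $(\xi_n-Jx_n)/\lambda\in\partial^\pi f(x_n)$, and (14) holds at $(x_n,\xi_n)$. Combining its version for $\psi$ with $\xi\in\partial\psi(x)$, we get
$$\tfrac14V(Jx_n,x)\le\langle\xi_n-\xi,\,x_n-x\rangle\to0 .$$
Hence $x_n\to x$. By lower semicontinuity, (14) passes to the limit at $(x,\xi)$. This shows that $(\xi-Jx)/\lambda\in\partial^\pi f(x)$, and so $G_\lambda=\partial\psi\cap U$.

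If we take $\xi_n\to J\bar x$ in (15), we see that $G_\lambda$ is non-empty after decreasing $\lambda_0$. The first statement of assertion 1 now follows from Theorems 1 and 2. For two points of $G_\lambda$, (14) and (1) give
$$\tfrac14V(Jx,x')\le\langle\Delta\xi,\Delta x\rangle\le C\|\Delta w\|_2^2 .$$

For assertion 2, note that the stated remainder equals $\varphi(x')-\varphi(x)-\langle Jx+\lambda x^*,x'-x\rangle$. We have $\varphi\ge\psi$ on $\mathbb B_0$, with equality at the first components of points of $G_\lambda$. Since $G_\lambda$ is open in $\partial\psi$, the conclusions follow from Theorem 3 and Proposition 1 applied to $\psi$. $\square$

For $x$ near $\bar x$, every $x^*\in\partial_G^\pi f(x)$ gives a point of $G_\lambda$ once $\lambda$ is small. The parametrisations of Theorem 4 therefore cover the whole subdifferential graph above a neighbourhood of $\bar x$.

**Corollary 1.** *Let $X$ be as in Theorem 4, and let the closed set $S$ be generalised $V$-prox-regular at $\bar x$ in the sense of [3,13]. Then, near $(\bar x,J\bar x)$ and for the distance $d$, the set*
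$$\{(x,Jx+x^*):x\in S,\ x^*\in N^\pi(S;x)\}$$
*is bi-Lipschitz equivalent to an open subset of $L^2$. If $X$ is separable, it has there a linear maximal monotone tangent, in the sense of Theorem 3, at almost every point.*

**Proof.** By definition, there are $\delta_0,\varrho>0$ such that
$$\langle x^*,x'-x\rangle\le\frac1{2\varrho}V(Jx,x')$$
for all $x,x'\in S\cap(\bar x+\delta_0\mathbb B)$ and all $x^*\in N^\pi(S;x)$ with $\|x^*\|\le\delta_0$. For the indicator function $f$ of $S$, the set $\partial_G^\pi f(x)$ is the cone $N^\pi(S;x)$. By scaling, $f$ satisfies Definition 1 with $c_0=\delta_0\varrho$. Apply Theorem 4. $\square$
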